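\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}

\title{Fast Directional Convergence Forces\\ Spherical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Zhang proved that gradient methods on the population logistic loss find the direction of a halfspace at rate $e^{-c\sqrt t}$ when the inputs are spherically symmetric. We prove the converse. Among all distributions with finite second moment, this rate holds for every target only if the input is spherically symmetric up to sign. The boundary is an integral test: without symmetry, gradient flow can attain a rate $e^{-\psi(t)}$ for every target if and only if $\int^\infty \psi(t)^2t^{-2}dt<\infty$. With symmetry, the order $\sqrt t$ cannot be raised in general. For smooth densities we obtain exact asymptotics, such as the rate $t^{-2/3}$ for every anisotropic Gaussian and almost every target. Symmetry is also necessary for fast alignment of deep linear networks and of two-layer ReLU networks of any width.
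\end{abstract}

\section{Introduction}
When a classifier is trained with the logistic loss on separable data, its weights diverge and only their direction can converge. On a finite dataset this typically takes very long, since the error decays like an inverse power of $\ln t$ \cite{soudry}. Lin and Zhang \cite{lz} found a setting in which it is much faster. If the inputs are spherically symmetric and are labelled by a halfspace, then under the population loss the angle $\theta(t)$ between a linear predictor and the target is $O(e^{-c\sqrt t})$. They proved related bounds for deep linear networks and for a ReLU network with two nodes, and suggested that the speed-up reflects a benefit of preprocessing and data augmentation.

It is natural to expect that symmetry is only a convenience here, and that whitened or nearly Gaussian inputs would do as well. We show that they do not. The hypothesis of \cite{lz} is necessary for its conclusion, and the exponent $\sqrt t$ separates the symmetric distributions from all others. Our contributions are as follows.

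\begin{itemize}
\item In Sections \ref{sec:general} and \ref{sec:time} we prove a lower bound for linear predictors. It needs only a second moment, and it covers every initialization, gradient flow, and gradient descent with learning rates bounded above and below. If the input is not spherically symmetric up to sign, then on a set of targets of positive measure no rate $e^{-\psi(t)}$ with $\int^\infty\psi^2t^{-2}dt=\infty$ is possible. This excludes $e^{-c\sqrt t}$, and even $e^{-c\sqrt{t/\ln t}}$.
\item In Section \ref{sec:examples} we give matching examples. Every rate with a convergent integral is attained, for all targets at once, by a non-symmetric distribution. In the other direction, no rate $e^{-\omega(t)\sqrt t}$ with $\omega(t)\to\infty$ holds for all symmetric distributions.
\item In Section \ref{sec:smooth} we compute rates for smooth densities. The standard Gaussian gives $e^{-\Theta(t^{2/3})}$. Every finite Gaussian mixture that is not spherically symmetric up to sign gives a polynomial rate for almost every target.
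\item In Sections \ref{sec:deep} and \ref{sec:relu} we extend the lower bound to balanced linear networks of any depth and to ReLU networks of any width with a fixed second layer.
\end{itemize}

The proof of the lower bound has three steps. A trajectory can stay extremely close to the target ray only if the gradient has an extremely small component across that ray. This component is an analytic function of the weight norm, and unless it vanishes identically it decays at most exponentially. Finally, the weight norm grows too slowly for such decay to reach $e^{-c\sqrt t}$.

\subsection{Related Work}
\paragraph{Directional Convergence with Zero Margin.}
The closest work is \cite{lz}, together with its sequel on linear networks \cite{lsz}. The only lower bound on the angle in \cite{lz} is of order $e^{-O(t^{N/2})}$, for depth $N>2$ and symmetric inputs. Meng et al.\ \cite{meng} prove directional convergence at any constant learning rate for uniform inputs on a sphere. The formula (\ref{eq:radial}) for the gradient under symmetry is implicit in \cite{lz} and explicit in \cite{meng}. Without symmetry, polynomial upper bounds on the classification error are known under anti-concentration \cite{frei}. For regression with one neuron, linear convergence survives under much weaker assumptions than symmetry \cite{ys}, in contrast with what we find. The growth $\|\w(t)\|\asymp t^{1/3}$ that appears in Theorem \ref{thm:smooth} has been derived for softmax models by Liu et al.\ \cite{liu} and, through a boundary-layer calculation, by K\"uhn et al.\ \cite{kuhn}. What is new in that theorem is the rate of the angle. We know of no earlier converse to the results of \cite{lz}.

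\paragraph{Symmetry and Analytic Tools.}
Eaton \cite{eaton} characterized spherical distributions by the condition $\E[\uu^\top\x\mid\vv^\top\x]=0$ for all $\uu\perp\vv$. Proposition \ref{prop:tilt} is a version of his result. Conditions of this type are a classical way to guarantee that a regression recovers the correct direction \cite{liduan}. Our task is to deduce such a condition from the speed of a trajectory. For this we borrow the use of Blaschke products from the proof of the M\"untz--Sz\'asz theorem \cite{rudin}, and a Fourier argument from Wiener's Tauberian theory \cite{rudinfa}. Lemma \ref{lem:perturb} is modelled on the non-uniqueness of the interior problem in tomography \cite{natterer}.

\section{Preliminaries}
Let $d\ge2$, and let $\x\sim\D$ be an input in $\R^d$ with $\E\|\x\|^2<\infty$. A unit vector $\vv$, called the target, defines the label $y=\mathrm{sgn}(\vv^\top\x)$. A predictor $\phi(\x,\w)$ is trained on
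\[ L(\w)=\E\ln\big(1+e^{-y\phi(\x,\w)}\big) \]
by one of two methods.
\begin{itemize}
\item \textbf{Gradient flow}: $\dot\w(t)=-\nabla L(\w(t))$.
\item \textbf{Gradient descent}: $\w(t+1)=\w(t)-\eta_t\nabla L(\w(t))$ for integers $t\ge0$, where $0<\eta_-\le\eta_t\le\eta_+<\infty$. The bound $\eta_+$ may be large, and $\eta_t$ may depend on the trajectory.
\end{itemize}

\paragraph{Notation.}
We write $\theta(\w,\vv)\in[0,\pi]$ for the angle between two vectors, with $\theta(\mathbf 0,\vv)=\pi/2$, and we put
\[ \theta(t)=\theta(\w(t),\vv),\qquad \theta^*(t)=\sup_{t'\ge t}\theta(t'). \]
Any non-increasing upper bound on $\theta$ also bounds $\theta^*$, so we state lower bounds for $\theta^*$. Let $\overline\w=\w/\|\w\|$, $\Pi=I-\vv\vv^\top$ and $g(u)=1/(1+e^u)$. We use the decompositions
\[ \w=s\vv+\p,\quad \p=\Pi\w,\qquad\qquad y\x=S\vv+Z,\quad S=|\vv^\top\x|,\quad Z=y\Pi\x . \]
A target is \emph{regular} if $\mathbb P(\vv^\top\x=0,\ \x\ne\mathbf 0)=0$. By Fubini's theorem, almost every target is regular. We call $\D$ \emph{spherically symmetric up to sign} if the law of $\pm\x$, with an independent fair sign, is invariant under all orthogonal maps. For a regular target the loss of a linear model depends only on this law.

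\section{Shallow Linear Networks}\label{sec:shallow}
We start with $\phi(\x,\w)=\w^\top\x$. The proofs are in Appendix \ref{app:shallow}. The two components of the negative gradient are
\begin{equation}\label{eq:grad}
-\vv^\top\nabla L=\E\big[S\,g(sS+\p^\top Z)\big],\qquad -\Pi\nabla L=\E\big[Z\,g(sS+\p^\top Z)\big].
\end{equation}

\subsection{General Data Distributions}\label{sec:general}
Define the \emph{tilt} of $\D$ at $\vv$ to be the vector measure
\[ \nu_\vv(B)=\E[Z\,\mathbf 1\{S\in B\}],\qquad B\subset(0,\infty). \]
It records the sideways mean of the signed inputs at each distance from the decision boundary. We call $\vv$ \emph{tilted} if $\nu_\vv\ne0$.

\begin{prop}\label{prop:tilt}
The tilted targets form an open set, which is empty if and only if $\D$ is spherically symmetric up to sign. If $\E e^{c\|\x\|}<\infty$ for some $c>0$, this set is either empty or of full measure.
\end{prop}

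For a finite signed or vector measure $\nu$ on $(0,\infty)$, put
\[ F_\nu(s)=\int g(sa)\,\nu(da),\qquad \gamma_\nu=\sup\big\{\beta\ge0:\ F_\nu(s)=O(e^{-\beta s})\text{ as }s\to\infty\big\}. \]
When $\nu=\nu_\vv$ we write $F$ and $\gamma(\vv)$. For a regular target, $F(s)=-\Pi\nabla L(s\vv)$ is the drift away from the target ray. Since $|g'|\le1/4$,
\begin{equation}\label{eq:lip}
\|-\Pi\nabla L(\w)-F(s)\|\le\tfrac14\,\E\|\x\|^2\,\|\p\|.
\end{equation}
The drift may oscillate and have infinitely many zeros, and gradient descent sees it only on a discrete set. Our key lemma shows that it still cannot be too small at all the points visited.

\begin{lemma}\label{lem:sample}
Let $\nu\neq0$ be a finite signed measure on $(0,\infty)$. Then $\gamma_\nu<\infty$. Moreover, for any $h>0$ and $\gamma'>\gamma_\nu$, the following holds for all large $R$. Every set that meets each closed interval of length $h$ in $[R,2R]$ contains a point $s\in[R,2R]$ with $|F_\nu(s)|\ge e^{-\gamma'R}$.
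\end{lemma}

The next lemma turns this into a statement about trajectories. We use it for all three architectures.

\begin{lemma}\label{lem:transfer}
Let $\nu\ne0$ be a finite measure on $(0,\infty)$ with values in $\vv^\perp$. Let $s(t)\vv+\p(t)$ be a $C^1$ curve of bounded speed with $s(t)\to\infty$. Suppose that $\delta(t)\ge0$ is non-increasing and that, as $t\to\infty$,
\[ \|\p(t)\|+\|\dot\p(t)-F_\nu(s(t))\|=O\big(s(t)\delta(t)\big). \]
Then $\delta(t)>0$ and $\limsup_{t\to\infty}\ln(1/\delta(t))/s(t)\le\gamma_\nu<\infty$. The same holds for a sequence with bounded increments, if $\dot\p(t)$ is replaced by $(\p(t+1)-\p(t))/\eta_t$ with $\eta_t\ge\eta_->0$.
\end{lemma}

For matching upper bounds we use the following condition. It holds, for example, when $\D$ has a density that is bounded below near the origin.

\begin{assume}\label{ass:comp}
$\D\ge\D_0$ for some spherically symmetric measure $\D_0$ with $\D_0(\R^d\setminus\{\mathbf 0\})>0$.
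\end{assume}

\begin{thm}\label{thm:norm}
Let $\vv$ be regular and tilted. For gradient flow or gradient descent from any initialization, if $\theta(t)\to0$, then $\|\w(t)\|\to\infty$ and
\begin{equation}\label{eq:norm}
\limsup_{t\to\infty}\frac{\ln(1/\theta^*(t))}{\|\w(t)\|}\le\gamma(\vv)<\infty .
\end{equation}
Under Assumption \ref{ass:comp}, the ratio in (\ref{eq:norm}) converges to $\gamma(\vv)$ along every gradient flow trajectory.
\end{thm}

\begin{remark}
If $\nu$ is supported in $[a_*,\infty)$, then $\gamma_\nu\ge a_*$. The support does not determine $\gamma_\nu$, however. For $\mathrm{Re}\,z>0$ we have $\int_0^\infty a^{z-1}g(sa)\,da=s^{-z}\Gamma(z)(1-2^{1-z})\zeta(z)$, the identity behind Salem's criterion \cite{salem}. If $z$ is a non-trivial zero of the Riemann zeta function, the measure $\mathrm{Re}(a^{z-1})\,da$ on $(0,1)$ therefore has $\gamma_\nu\ge1$.
\end{remark}

\subsection{Gradient Flow and Gradient Descent}\label{sec:time}
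Theorem \ref{thm:norm} says that accuracy $\epsilon$ requires a weight norm of order at least $\ln(1/\epsilon)$. The growth of the norm is limited because the loss can only decrease by a finite amount. This gives our main lower bound.

\begin{thm}[Integral test]\label{thm:main}
Let $\vv$ be regular and tilted. For gradient flow or gradient descent from any initialization,
\begin{equation}\label{eq:test}
\int_1^\infty\left(\frac{\ln\theta^*(t)}{t}\right)^2dt<\infty .
\end{equation}
In particular, $\theta^*(t)\ge e^{-o(\sqrt t)}$. If $\theta(t)=O(e^{-\psi(t)})$ with $\psi$ positive and non-decreasing, then $\int_1^\infty\psi^2t^{-2}dt<\infty$.
\end{thm}

\begin{corollary}\label{cor:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\D$ is spherically symmetric up to sign.
\item[(ii)] For every target, every initialization and every $c>0$, gradient flow satisfies $\theta(t)=O(e^{-c\sqrt t})$.
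\item[(iii)] For almost every target, some trajectory of gradient flow or gradient descent satisfies $\theta(t)=O(e^{-c\sqrt{t/\ln t}})$ for some $c>0$.
\end{enumerate}
If $\D$ has an exponential moment, it is enough to have (iii) on a set of targets of positive measure.
\end{corollary}

The implication from (i) to (ii), with a specific $c$, is Theorem 1 of \cite{lz}. The new part is that (iii) implies (i).

\subsection{Matching Examples}\label{sec:examples}
A non-symmetric distribution converges quickly if its asymmetry is invisible near every decision boundary and the weight norm grows nearly as fast as possible. The next two lemmas arrange these properties separately. We write $v_1=\e_1^\top\vv$.

\begin{lemma}\label{lem:perturb}
Let $\chi\in C_c^\infty(\R)$ be even with $\int\chi=0$. For all small $\epsilon>0$ there is a distribution $\mathcal G_{\chi,\epsilon}$ with an even, positive Schwartz density and identity covariance, at total variation distance $O(\epsilon)$ from $\mathcal N(0,I)$, whose tilt at every target is
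\[ \nu_\vv(da)=-4\epsilon\,v_1\,(\Pi\e_1)\,\chi'(a)\,da . \]
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $\psi\colon[1,\infty)\to(0,\infty)$ be non-decreasing with $\int_1^\infty\psi^2t^{-2}dt<\infty$. There is a mixture $\mathcal M_\psi=\sum_{j\ge0}\alpha_j\,\mathcal N(0,4^{-j}I)$ with the following property. If $\D\ge\epsilon\mathcal M_\psi$ for some $\epsilon>0$, then every gradient flow trajectory has $s(t)\ge\psi(t)$ for all large $t$.
\end{lemma}

\begin{thm}\label{thm:sharp}
Consider gradient flow.
\begin{enumerate}
\item[(a)] For every $\psi$ as in Lemma \ref{lem:growth} there is a distribution for which almost every target is tilted, and yet $\theta(t)=O(e^{-\psi(t)})$ for every target and every initialization. It can be taken arbitrarily close to $\mathcal N(0,I)$ in total variation.
\item[(b)] For every function $\omega(t)\to\infty$ there is a spherically symmetric distribution such that, whenever $\p(0)\ne\mathbf 0$, we have $\theta(t)\ge e^{-\omega(t)\sqrt t}$ for arbitrarily large $t$.
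\end{enumerate}
\end{thm}

Part (a) shows that Theorem \ref{thm:main} is exact. For instance, the rate $\exp(-\sqrt t/(\ln t)^\beta)$ is attainable for all targets without symmetry if and only if $\beta>1/2$. Part (b) shows that $\sqrt t$ is the best order that holds for the whole class considered in \cite{lz}.

\subsection{Smooth Densities}\label{sec:smooth}
The examples above place much mass near the origin. For smooth densities the gap between symmetric and non-symmetric inputs is wider.

\begin{assume}\label{ass:smooth}
$\D$ has a Schwartz density $f$ with $f(\mathbf 0)>0$.
\end{assume}

For $a\in\R$ and $\z\in\vv^\perp$, let $q(a,\z)=f(a\vv+\z)+f(-a\vv-\z)$. On $a>0$ this is the density of $(S,Z)$. Define
\[ q_0=\int_{\vv^\perp}q(0,\z)\,d\z,\qquad H=\int_{\vv^\perp}\z\z^\top q(0,\z)\,d\z,\qquad \bb(a)=\int_{\vv^\perp}\z\,q(a,\z)\,d\z . \]
The matrix $H$ is positive definite on $\vv^\perp$. The function $\bb$ is smooth, bounded and odd, and it is the density of the tilt.

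\begin{thm}\label{thm:smooth}
Under Assumption \ref{ass:smooth}, gradient flow from any initialization has $\|\w(t)\|\sim\rho(t):=(\pi^2q_0t/4)^{1/3}$, and the angle behaves as follows.
\begin{enumerate}
\item[(a)] If $\bb(a)=\bb_ka^{2k-1}+o(a^{2k-1})$ as $a\to0$, with an integer $k\ge1$ and $\bb_k\ne\mathbf 0$, then
\[ \theta(t)\sim2I_k\,\|H^{-1}\bb_k\|\,\rho(t)^{-2k}=\Theta(t^{-2k/3}),\qquad I_k=\int_0^\infty u^{2k-1}g(u)\,du . \]
\item[(b)] If $\bb$ vanishes to infinite order at $0$ but not identically, then $\ln\theta^*(t)=-(\gamma(\vv)+o(1))\rho(t)$.
\item[(c)] If $\bb\equiv\mathbf 0$ and $\p(0)\ne\mathbf 0$, then $\ln\theta(t)=-\Theta(t^{2/3})$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:gauss}
Consider gradient flow. For $\mathcal N(0,I)$ and $\p(0)\ne\mathbf 0$, we have $\ln\theta(t)\sim-\frac{3}{2\pi}t^{2/3}$. For $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, any target that is not an eigenvector of $\Sigma$, and any initialization,
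\[ \theta(t)\sim\frac\pi3\,(\vv^\top\Sigma\vv)^{1/3}\,\|\Pi\Sigma^{-1}\vv\|\;t^{-2/3}. \]
For any finite mixture of non-degenerate Gaussians that is not spherically symmetric up to sign, case (a) holds for almost every target.
\end{corollary}

\begin{remark}
Whitening does not restore the fast rate. In Lemma \ref{lem:perturb}, take $\chi(a)=a^{2k}$ near $0$. This gives nearly Gaussian inputs with identity covariance and rate $\Theta(t^{-2k/3})$ for almost every target. A non-zero $\chi$ that vanishes near $0$ gives case (b) with $\gamma(\vv)>0$. Augmentation by a finite group of rotations does not restore the rate either, since it turns $\mathcal N(\mu,I)$ with $\mu\ne0$ into a mixture covered by Corollary \ref{cor:gauss}.
\end{remark}

\section{Deep Linear Networks}\label{sec:deep}
Now let $\phi=W_N\cdots W_1\x$ with $N\ge2$, and let $\theta(t)$ be the angle between $\w_e=(W_N\cdots W_1)^\top$ and $\vv$. As in \cite{lz}, the initialization is balanced, meaning that $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j<N$. By Claim 2 of \cite{arora}, gradient flow then induces
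\begin{equation}\label{eq:deep}
\dot\w_e=-\|\w_e\|^{2-2/N}\big(I+(N-1)\overline\w_e\overline\w_e^\top\big)\nabla L(\w_e),
\end{equation}
where $L$ is the loss of the linear predictor. For symmetric inputs and $N>2$, Theorem 5 of \cite{lz} gives the linear rate $\theta(t)=O(e^{-ct})$. The next result, proved in Appendix \ref{app:deep}, rules out this rate for tilted targets at every depth.

\begin{thm}\label{thm:deep}
Let $\vv$ be regular and tilted. Every solution of (\ref{eq:deep}) with $\theta(t)\to0$ satisfies (\ref{eq:norm}) with $\w=\w_e$. If the variables $\uu^\top\x$, $\|\uu\|=1$, have uniformly bounded densities, then every solution satisfies
\[ \theta^*(t)\ge\exp\big(-O(t^{N/(N+2)})\big). \]
\end{thm}

\section{Two-layer ReLU Networks}\label{sec:relu}
Finally, let $\phi=\sum_{i=1}^mc_i\max\{0,\w_i^\top\x\}$, where the $c_i\in\{\pm1\}$ are fixed and both signs occur. The case $m=2$ is the network of \cite{lz}. We measure alignment by the worst node, so that $\theta(t)=\max_i\theta(c_i\w_i(t),\vv)$. This network treats the two classes separately, and as a result symmetry up to sign is no longer enough. The proof is in Appendix \ref{app:relu}.

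\begin{thm}\label{thm:relu}
Suppose that $\D$ has a density and is not spherically symmetric. Then there is a non-empty open set $U$ of targets such that, for almost every $\vv\in U$, every gradient flow trajectory at every width satisfies (\ref{eq:test}).
\end{thm}

\begin{remark}
Under spherical symmetry the conclusion fails. For $m=2$ the relation $\w_2=-\w_1$ is preserved, and $c_1\w_1$ follows the linear flow at half speed, so both nodes align at rate $e^{-c\sqrt t}$. Theorem 6 of \cite{lz} is stated for one of the two nodes at each time. Theorem \ref{thm:relu} makes no claim about the best node alone.
\end{remark}

\section{Conclusion}
For linear predictors, the directional rate $e^{-c\sqrt t}$ characterizes spherical symmetry up to sign, and an integral test describes exactly which rates are possible without it. The loss of speed can be severe: for almost every target, an arbitrarily small anisotropy in a Gaussian changes the time to reach angle $\epsilon$ from $\Theta(\ln^{3/2}(1/\epsilon))$ to $\Theta(\epsilon^{-3/2})$. Our lower bounds do not cover unbounded learning rates or unbalanced deep networks, and we leave these cases open.

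\appendix
\section{Missing Proofs in Section \ref{sec:shallow}}\label{app:shallow}

\paragraph{Proof of Proposition \ref{prop:tilt}.}
The characteristic function of $\pm\x$ is $\Phi(\xi)=\E\cos(\xi^\top\x)$. It is $C^1$, and for $r>0$,
\begin{equation}\label{eq:sine}
\Pi\nabla\Phi(r\vv)=-\E[Z\sin(rS)]=-\int\sin(ra)\,\nu_\vv(da).
\end{equation}
A finite measure on $(0,\infty)$ is determined by its sine transform. Hence $\vv$ is tilted if and only if, for some $r>0$, it is not a critical point of $\uu\mapsto\Phi(r\uu)$ on the unit sphere. This is an open condition. Since the sphere is connected, no target is tilted if and only if $\Phi$ is radial.

With an exponential moment, $\Phi$ is real analytic. If it is not radial, then some $\uu\mapsto\Phi(r\uu)$ is a non-constant analytic function on the sphere, and its critical set has measure zero. \qed

\paragraph{Proof of Lemma \ref{lem:sample}.}
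Write $F=F_\nu$ and $\gamma=\gamma_\nu$, and let $M$ be the total variation of $\nu$.

\emph{Step 1: $F$ is holomorphic and not identically zero.}
For $\mathrm{Re}\,z>0$ we claim that $|g(z)|\le|z|/\mathrm{Re}\,z$. If $|\mathrm{Im}\,z|\le\pi/2$, then $\mathrm{Re}\,e^z\ge0$, so $|1+e^z|\ge1$. Otherwise $|z|>1$ and $|1+e^z|\ge e^{\mathrm{Re}\,z}-1\ge\mathrm{Re}\,z/|z|$. This proves the claim. The bound is unchanged when $z$ is replaced by $az$ with $a>0$. So $F$ extends holomorphically to the right half-plane, with
\begin{equation}\label{eq:Fbound}
|F(z)|\le M|z|/\mathrm{Re}\,z .
\end{equation}

Let $K(u)=-e^ug'(e^u)$, and let $\tilde\nu$ be the image of $\nu$ under $a\mapsto-\ln a$. Then $-e^uF'(e^u)=(K*\tilde\nu)(u)$. The kernel $K$ decays at least exponentially in both directions and has integral $1/2$. Its Fourier transform is therefore real analytic with isolated zeros. If $F\equiv0$, the continuous Fourier transform of $\tilde\nu$ vanishes on a dense set, which forces $\nu=0$. Thus $F\not\equiv0$.

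\emph{Step 2: $\gamma$ is finite.}
Suppose that $F(s)=O(e^{-\beta s})$ with $\beta\ge0$, and put
\[ G_\beta(z)=e^{\beta z}\,\frac{F(z+1)}{z+1}. \]
By (\ref{eq:Fbound}), $|G_\beta(z)|\le Me^{\beta\,\mathrm{Re}\,z}$ for $\mathrm{Re}\,z\ge0$. Also, $G_\beta$ is bounded on the positive real axis. We use two forms of the Phragm\'en--Lindel\"of principle. A holomorphic function of at most exponential growth on a closed quadrant is bounded if it is bounded on both edges. A bounded holomorphic function on a closed half-plane is bounded by its supremum on the boundary. Together they give $|G_\beta|\le M$ for $\mathrm{Re}\,z\ge0$.

If this held for all $\beta$, then $F$ would vanish identically. Hence $\gamma<\infty$. By continuity in $\beta$, the function $G:=G_\gamma$ also satisfies $|G|\le M$. By the definition of $\gamma$, the function $e^{\lambda x}|G(x)|$ is unbounded on $x>0$ for every $\lambda>0$.

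\emph{Step 3: interpolation.}
We fix constants in the following order. Choose $\epsilon\in(0,1)$ with $\gamma(1+\epsilon)+\epsilon<\gamma'$. Choose $\lambda>0$ with $4\lambda h\le\epsilon$ and $\lambda\ln(16e/\epsilon)\le\epsilon$. Choose $x_0>0$ with $e^{\lambda x_0}|G(x_0)|\ge M+1$.

For large $R$, let $k=\lceil\lambda R\rceil\le2\lambda R$. Cut $[R,(1+\epsilon)R]$ into $2k$ intervals of length $\Delta=\epsilon R/(2k)\ge h$. For $j=1,\dots,k$, pick a point $s_j$ of the given set in the $2j$-th interval, and put $z_j=s_j-1$. Then $x_0<R-1\le z_j\le2R$ and $|z_i-z_j|\ge|i-j|\Delta$. Consider the Blaschke product
\[ B(z)=\prod_{j=1}^k\frac{z-z_j}{z+z_j}, \]
which has modulus one on the imaginary axis and tends to one at infinity. Apply the residue theorem to $\frac{G(z)}{B(z)}\cdot\frac{2x_0}{z^2-x_0^2}$ on large right half-discs. The integral over the arc tends to zero, and $\frac1{2\pi}\int_\R\frac{2x_0}{u^2+x_0^2}du=1$. Therefore
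\begin{equation}\label{eq:res}
\frac{|G(x_0)|}{|B(x_0)|}\le M+\sum_{j=1}^k\frac{|G(z_j)|}{2z_j|B'(z_j)|}\cdot\frac{4x_0z_j}{z_j^2-x_0^2}.
\end{equation}

Since $\frac{1+u}{1-u}\ge e^{2u}$ on $[0,1)$, we have $1/|B(x_0)|\ge e^{kx_0/R}\ge e^{\lambda x_0}$. So the left side of (\ref{eq:res}) is at least $M+1$. On the right side, the last fraction is at most one for large $R$. Using $(j-1)!\,(k-j)!\ge(k-1)!/2^{k-1}\ge(k/(2e))^{k-1}$ and $k-1\le\lambda R$, we also get
\[ 2z_j|B'(z_j)|=\prod_{i\ne j}\frac{|z_j-z_i|}{z_j+z_i}\ge(j-1)!\,(k-j)!\Big(\frac{\epsilon}{8k}\Big)^{k-1}\ge\Big(\frac\epsilon{16e}\Big)^{k-1}\ge e^{-\epsilon R}. \]
Finally, $|G(z_j)|\le e^{\gamma(1+\epsilon)R}|F(s_j)|$. Hence (\ref{eq:res}) yields
\[ \max_j|F(s_j)|\ge k^{-1}e^{-(\gamma(1+\epsilon)+\epsilon)R}, \]
which exceeds $e^{-\gamma'R}$ for large $R$. None of the thresholds on $R$ depends on the given set. \qed

\paragraph{Proof of Lemma \ref{lem:transfer}.}
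The exponent $\gamma_\nu$ is the smallest of the exponents of the coordinates of $\nu$ in an orthonormal basis. By Lemma \ref{lem:sample} it is finite. Let $\e$ be a basis vector that attains it, and fix $\gamma'>\gamma_\nu$. Let $h$ be twice a bound on the speed, or on the increments.

Take $t$ large and put $R=s(t)$. For each integer $i\ge0$ there is a time $t_i\in[t+i,t+i+1]$ with
\[ |\e^\top\dot\p(t_i)|\le C\big(\|\p(t+i)\|+\|\p(t+i+1)\|\big). \]
For a curve this is the mean value theorem, with $C=1$. For a sequence take $t_i=t+i$ and $C=1/\eta_-$. The values $s(t_i)$ start within $h$ of $R$, move by at most $h$ at each step, and tend to infinity. They therefore meet every closed interval of length $h$ in $[R,2R]$.

Lemma \ref{lem:sample} gives an index $i$ with $s(t_i)\le2R$ and $|\e^\top F_\nu(s(t_i))|\ge e^{-\gamma'R}$. On $[t+i,t+i+1]$ we have $s\le2R+h$ and $\delta\le\delta(t)$. Thus
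\[ e^{-\gamma'R}\le|\e^\top\dot\p(t_i)|+\|\dot\p(t_i)-F_\nu(s(t_i))\|\le C'R\,\delta(t), \]
with $C'$ independent of $t$. Take logarithms, let $t\to\infty$, and then let $\gamma'\downarrow\gamma_\nu$. \qed

\paragraph{Proof of Theorem \ref{thm:norm}.}
We first prepare a lemma for the upper bound. For $\D_0$ as in Assumption \ref{ass:comp}, put
\[ a_0=\frac12\int|x_1|\,d\D_0>0,\qquad \mu(r)=\frac1{2r}\int x_1\tanh\frac{rx_1}2\,d\D_0, \]
with $\mu(0)$ defined by continuity. The function $\mu$ is positive and decreasing, and $r\mu(r)\uparrow a_0$ as $r\to\infty$. From $y\,g(yu)=\frac12(y-\tanh\frac u2)$ and spherical symmetry,
\begin{equation}\label{eq:radial}
\int y\x\,g(y\w^\top\x)\,d\D_0=a_0\vv-\mu(\|\w\|)\,\w .
\end{equation}

\begin{lemma}\label{lem:track}
Under Assumption \ref{ass:comp}, every gradient flow trajectory has the following properties.
\begin{enumerate}
\item[1)] $s(t)$ increases to infinity, and $\dot s\ge\int|x_1|\,g(s|x_1|)\,d\D_0$ whenever $s\ge0$.
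\item[2)] If $\vv$ is regular and $sF(s)\to0$ as $s\to\infty$, then $\p(t)\to\mathbf 0$ and $s(t)\dot s(t)\to0$.
\item[3)] If $\vv$ is regular and $0<\beta<\gamma(\vv)\le\infty$, then $\theta(t)=O(e^{-\beta s(t)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The integrand of $\dot s$ in (\ref{eq:grad}) is non-negative, so (\ref{eq:radial}) gives $\dot s\ge a_0-\mu(\|\w\|)s$. For $s\le0$ this is at least $a_0$. For $s\ge0$ it is at least $a_0-\mu(s)s=\int|x_1|g(s|x_1|)\,d\D_0$, which is positive and continuous in $s$.

2) By (\ref{eq:grad}),
\[ \p^\top\dot\p=\p^\top F(s)-\E\big[\p^\top Z\,\big(g(sS)-g(sS+\p^\top Z)\big)\big]. \]
The last integrand is non-negative because $g$ decreases. By (\ref{eq:radial}), its integral against $\D_0$ is $\mu(\|\w\|)\|\p\|^2$. So wherever $\p\ne\mathbf 0$,
\begin{equation}\label{eq:contract}
\tfrac{d}{dt}\|\p\|\le\|F(s)\|-\mu(\|\w\|)\,\|\p\| .
\end{equation}
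Fix $\epsilon>0$. If $t$ is large and $\|\p\|\ge\epsilon$, then $\mu(\|\w\|)\|\p\|\ge\frac{a_0\|\p\|}{2(s+\|\p\|)}\ge\frac{a_0\epsilon}{2(s+\epsilon)}$, and so $\frac d{dt}\|\p\|\le-\frac{a_0\epsilon}{4s}$. Since $s=O(t)$, the integral of $1/s$ diverges. Hence $\|\p\|$ eventually reaches $[0,\epsilon]$ and stays there. This proves $\p\to\mathbf 0$.

With $X=sS+\p^\top Z$, we have $0\le s\dot s\le\E[\max\{X,0\}\,g(X)]+\|\p\|\,\E\|\x\|$ for large $t$. The first term tends to zero by bounded convergence, because $X\to\infty$ when $S>0$ and $X\to0$ when $S=0$.

3) Part 2) applies, so $\mu(\|\w\|)-\beta\dot s\ge a_0/(2s)$ for large $t$. Let $Y=e^{\beta s}\|\p\|$. By (\ref{eq:contract}), $\dot Y\le e^{\beta s}\|F(s)\|-a_0Y/(2s)$. The first term is exponentially small in $s$, so $\dot Y<0$ whenever $t$ is large and $Y\ge1$. Thus $Y$ is bounded, and $\theta\le\|\p\|/s$ finishes the proof.
\end{proof}

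We return to the theorem. Suppose that $\theta(t)\to0$. By (\ref{eq:grad}), $s$ is non-decreasing. If it were bounded, then $\w$ would be bounded too. But $-\vv^\top\nabla L$ is continuous and positive, since $\mathbb P(S>0)>0$ for a tilted target. So $s$ would grow linearly, a contradiction. Hence $s\to\infty$ and $s/\|\w\|\to1$.

The speed, or the increment, is bounded because $\|\nabla L\|\le\E\|\x\|$. For large $t$ we have $\|\p\|=s\tan\theta\le2s\theta^*$. By (\ref{eq:lip}), Lemma \ref{lem:transfer} applies with $\delta=\theta^*$ and gives (\ref{eq:norm}).

Now let Assumption \ref{ass:comp} hold, so that $\|\w\|\to\infty$ along every gradient flow trajectory. If $\gamma(\vv)>0$, part 3) of Lemma \ref{lem:track} shows that $\theta\to0$ and that the lower limit of the ratio is at least $\gamma(\vv)$. If $\gamma(\vv)=0$ and $\theta\to0$, the ratio is eventually positive and tends to zero by (\ref{eq:norm}). If $\gamma(\vv)=0$ and $\theta\not\to0$, it tends to zero because its numerator is bounded. \qed

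\paragraph{Proof of Theorem \ref{thm:main}.}
If $\theta(t)\not\to0$, then $\ln\theta^*$ is bounded and the claims are clear. So assume that $\theta(t)\to0$. By Theorem \ref{thm:norm}, $|\ln\theta^*(t)|=O(s(t))$. We claim that
\begin{equation}\label{eq:energy}
\sum_{n\ge0}\big(s(n+1)-s(n)\big)^2<\infty .
\end{equation}
For gradient flow, the sum is at most $\int_0^\infty\|\dot\w\|^2dt\le L(\w(0))$.

For gradient descent, let $\uu_n$ be any point of the segment from $\w(n)$ to $\w(n+1)$. The steps are bounded, so $\|\uu_n\|\to\infty$ and $\overline\uu_n\to\vv$. Since $\vv$ is regular, $|\uu_n^\top\x|\to\infty$ for $\D$-almost every $\x\ne\mathbf 0$. By dominated convergence,
\[ \|\nabla^2L(\uu_n)\|\le\E\big[\|\x\|^2|g'(\uu_n^\top\x)|\big]\to0 . \]
So for large $n$ the Hessian has norm at most $1/\eta_+$ on the whole segment. Taylor's formula then gives $L(\w(n+1))\le L(\w(n))-\|\w(n+1)-\w(n)\|^2/(2\eta_+)$. Summing proves (\ref{eq:energy}).

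Hardy's inequality states that $\sum_n(\frac1n\sum_{j\le n}a_j)^2\le4\sum_na_n^2$. With (\ref{eq:energy}) it gives $\sum_n(s(n)/n)^2<\infty$, and hence $\sum_n(\ln\theta^*(n)/n)^2<\infty$. The function $|\ln\theta^*|$ is eventually non-decreasing, so (\ref{eq:test}) follows. For the same reason, for large $t$,
\[ \frac{(\ln\theta^*(t))^2}{t}\le\int_t^\infty\frac{(\ln\theta^*(u))^2}{u^2}\,du\to0 . \]
Finally, $\theta=O(e^{-\psi})$ with $\psi$ non-decreasing implies $\psi\le\ln(1/\theta^*)+O(1)$, which gives the last claim. \qed

\paragraph{Proof of Corollary \ref{cor:iff}.}
Under (i) every target is regular, and we may replace $\D$ by the law of $\pm\x$. Take $\D_0=\D$. Then $F\equiv0$, and (\ref{eq:radial}) gives
\begin{equation}\label{eq:exact}
\p(t)=\p(0)\exp\Big(-\int_0^t\mu(\|\w(u)\|)\,du\Big).
\end{equation}
By Lemma \ref{lem:track}, $\|\w(t)\|\sim s(t)\to\infty$ and $s(t)=o(\sqrt t)$. So $\sqrt t\,\mu(\|\w(t)\|)\to\infty$, and (ii) follows. Clearly (ii) implies (iii).

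If (i) fails, Proposition \ref{prop:tilt} shows that the regular tilted targets have positive measure, and full measure when there is an exponential moment. For these targets Theorem \ref{thm:main} excludes the rate in (iii), since $\int^\infty dt/(t\ln t)=\infty$. \qed

\paragraph{Proof of Lemma \ref{lem:perturb}.}
Let $\chi$ be supported in $[-R,R]$. The function $\widehat\chi(r)=\int\chi(a)\cos(ra)\,da$ is even, entire, and Schwartz on $\R$. So $\widehat\chi(\|\xi\|)$ is the Fourier transform of a real radial Schwartz function $Q$ on $\R^d$. It extends to the entire function $\widehat\chi(\lambda)$ of $\xi\in\mathbb C^d$, where $\lambda^2=\sum_j\xi_j^2$. We have
\[ 2(\mathrm{Im}\,\lambda)^2=|\lambda^2|-\mathrm{Re}\,\lambda^2\le2\|\mathrm{Im}\,\xi\|^2, \]
so the extension is $O(e^{R\|\mathrm{Im}\,\xi\|})$. By the Paley--Wiener theorem \cite{rudinfa}, an entire function with this bound is the Fourier transform of a distribution supported in the ball of radius $R$. Thus $Q\in C_c^\infty(\R^d)$.

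Add $\epsilon\,\partial_1^2Q$ to the standard Gaussian density. For small $\epsilon$ the result is an even, positive probability density, with characteristic function
\[ \Phi(\xi)=e^{-\|\xi\|^2/2}-\epsilon\,\xi_1^2\,\widehat\chi(\|\xi\|). \]
Its covariance is the identity because $\widehat\chi(0)=0$. Integration by parts gives $r\widehat\chi(r)=-2\int_0^\infty\chi'(a)\sin(ra)\,da$. Hence
\[ \Pi\nabla\Phi(r\vv)=-2\epsilon v_1(\Pi\e_1)\,r\widehat\chi(r)=4\epsilon v_1(\Pi\e_1)\int_0^\infty\chi'(a)\sin(ra)\,da . \]
Comparison with (\ref{eq:sine}) identifies the tilt. \qed

\paragraph{Proof of Lemma \ref{lem:growth}.}
By adding $t^{1/4}$ we may assume that $\psi$ is unbounded. Let $\tau_j=\inf\{t\ge1:\psi(t)\ge2^j\}$. Then
\[ \sum_{j\ge0}\frac{4^j}{\tau_j}=\int_1^\infty\frac1{t^2}\sum_{j:\ \tau_j<t}4^j\,dt\le\frac43\int_1^\infty\frac{\psi(t)^2}{t^2}\,dt<\infty . \]
So there are positive weights $\alpha_j$ with sum one and $\alpha_j\tau_j/4^j\to\infty$.

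Apply part 1) of Lemma \ref{lem:track} with $\D_0=\epsilon\mathcal M_\psi$, and keep only the $j$-th component of the integral. While $0\le s\le2^{j+1}$, this gives $\dot s\ge c\,\epsilon\,\alpha_j2^{-j}$, where $c=\E[|\xi|g(2|\xi|)]$ for a standard normal $\xi$. Let $t_0$ be a time with $s(t_0)\ge0$. Then $s$ reaches $2^{j+1}$ by time $t_0+2\cdot4^j/(c\epsilon\alpha_j)=o(\tau_j)$. So for large $j$ and $\tau_j\le t<\tau_{j+1}$, we have $s(t)\ge2^{j+1}>\psi(t)$. \qed

\paragraph{Proof of Theorem \ref{thm:sharp}.}
(a) In Lemma \ref{lem:perturb}, choose $\chi\ne0$ supported in $2\le|a|\le3$. Put
\[ \D=(1-\epsilon)\,\mathcal G_{\chi,\epsilon}+\epsilon\,\mathcal M_\psi . \]
This distribution is within $O(\epsilon)$ of $\mathcal N(0,I)$. It has a density, so every target is regular. The tilt is linear in $\D$ and vanishes for $\mathcal M_\psi$. Hence every target with $0<|v_1|<1$ is tilted. For every target the tilt is supported in $[2,3]$, so $\gamma(\vv)\ge2$. Lemmas \ref{lem:track} and \ref{lem:growth} now give $\theta(t)=O(e^{-s(t)})=O(e^{-\psi(t)})$.

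(b) Choose times $1\le t_j\to\infty$ with $\omega(t_j)\ge4^j$, and define
\[ \psi(t)=\sum_{j\ge1}2^{-j}\sqrt{t_j}\,\min\{(t/t_j)^{3/4},1\}. \]
The $j$-th term is non-decreasing, is at most $2^{-j}t^{3/4}$, and has norm at most $2^{-j}\sqrt3$ in $L^2(t^{-2}dt)$. So Lemma \ref{lem:growth} applies. Take $\D=\D_0=\mathcal M_\psi$. For large $t$ we have $\mu(\|\w(t)\|)\le a_0/\psi(t)$. Keeping only the $j$-th term of $\psi$ gives $\int_1^{t_j}dt/\psi(t)\le4\cdot2^j\sqrt{t_j}$. Now use (\ref{eq:exact}), together with $\theta\ge\|\p\|/\|\w\|$ and $\|\w(t)\|=O(t)$. We obtain $\ln(1/\theta(t_j))=O(2^j\sqrt{t_j})$, which is below $\omega(t_j)\sqrt{t_j}$ for large $j$. \qed

\paragraph{Proof of Theorem \ref{thm:smooth}.}
Assumption \ref{ass:comp} holds, with $\D_0$ a multiple of Lebesgue measure on a small ball, and every target is regular. We have
\begin{equation}\label{eq:Fsmooth}
F(s)=\frac1s\int_0^\infty g(u)\,\bb(u/s)\,du .
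\end{equation}
Since $\|\bb(a)\|\le Ca$, this is $O(s^{-2})$. So Lemma \ref{lem:track} gives $s\to\infty$ and $\p\to\mathbf 0$. Substituting $a=u/s$ in (\ref{eq:grad}), we find
\[ s^2\dot s=\int_0^\infty\!\!\int_{\vv^\perp}u\,g(u+\p^\top\z)\,q(u/s,\z)\,d\z\,du,\qquad \dot\p=F(s)-A(t)\p, \]
where
\[ sA(t)=\int_0^1\!\!\int_0^\infty\!\!\int_{\vv^\perp}\z\z^\top|g'(u+\lambda\p^\top\z)|\,q(u/s,\z)\,d\z\,du\,d\lambda . \]
When $\|\p\|\le1$, the factors $g$ and $|g'|$ are at most $\min\{1,e^{\|\z\|-u}\}$. Also, $q\le C(1+\|\z\|)^{-d-3}$. Dominated convergence therefore gives $s^2\dot s\to I_1q_0=\pi^2q_0/12$ and $sA(t)\to H/2$. In particular, $\|\w(t)\|\sim s(t)\sim\rho(t)$.

(a) Here $\|\bb(a)\|\le Ca^{2k-1}$ for all $a>0$, so (\ref{eq:Fsmooth}) gives $s^{2k}F(s)\to I_k\bb_k$. The vector $\uu=s^{2k-1}\p$ satisfies
\[ s\dot\uu=s^{2k}F(s)-\big(sA(t)-(2k-1)\dot s\,I\big)\uu . \]
Let $\uu_*=2I_kH^{-1}\bb_k$, and change time by $d\tau=dt/s$, so that $\tau\to\infty$. Then
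\[ \frac{d}{d\tau}(\uu-\uu_*)=-\big(H/2+o(1)\big)(\uu-\uu_*)+o(1). \]
Since $H$ is positive definite, $\uu\to\uu_*$. The claim follows from $\tan\theta=\|\uu\|s^{-2k}$.

(b) This is the last statement of Theorem \ref{thm:norm}.

(c) Here $\dot\p=-A(t)\p$. So $\p$ never vanishes, and $\frac d{dt}\ln\|\p\|=-\Theta(1/s)=-\Theta(t^{-1/3})$. \qed

\paragraph{Proof of Corollary \ref{cor:gauss}.}
For $\mathcal N(0,\Sigma)$ we have $q_0=\sqrt{2/(\pi\,\vv^\top\Sigma\vv)}$, and so $\rho(t)^2=\frac\pi2(\vv^\top\Sigma\vv)^{-1/3}t^{2/3}$. If $\Sigma=I$, then $H=q_0I$ on $\vv^\perp$, and $\frac d{dt}\ln\|\p\|\sim-q_0/(2\rho(t))=-t^{-1/3}/\pi$. This gives the first claim.

In general, $\partial_aq(0,\z)=-(\z^\top\Sigma^{-1}\vv)\,q(0,\z)$, so $\bb_1=-H\Pi\Sigma^{-1}\vv$. This is non-zero unless $\vv$ is an eigenvector of $\Sigma$. Case (a) with $2I_1=\pi^2/6$ gives the stated formula.

A finite Gaussian mixture has an exponential moment, so almost every target is tilted by Proposition \ref{prop:tilt}. The function $\bb$ is a finite sum of one-dimensional Gaussian densities times affine functions. It is therefore real analytic, and for a tilted target its zero at the origin has finite, odd order. \qed

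\section{Missing Proofs in Section \ref{sec:deep}}\label{app:deep}
\paragraph{Proof of Theorem \ref{thm:deep}.}
Write $\w=\w_e$. We may assume that $\theta(t)\to0$, since otherwise $\theta^*$ is bounded below. In particular, $\w(t)\neq\mathbf 0$ for large $t$. By (\ref{eq:deep}),
\[ \tfrac d{dt}\|\w\|=-N\|\w\|^{2-2/N}\,\overline\w^\top\nabla L(\w). \]
Fix $R>0$. The continuous function $(\uu,r)\mapsto-\uu^\top\nabla L(r\uu)$ is positive on $\{\vv\}\times[0,R]$. So for large $t$ we have $\frac d{dt}\|\w\|\ge c_R\|\w\|^{2-2/N}$ whenever $\|\w\|\le R$, with $c_R>0$. Hence $\|\w(t)\|\to\infty$.

Change time by $d\tau=\|\w\|^{2-2/N}dt$, so that $\tau\to\infty$. Then
\[ \frac{d\w}{d\tau}=-\nabla L-(N-1)(\overline\w^\top\nabla L)\,\overline\w . \]
This velocity is bounded. Since $\Pi\overline\w=\p/\|\w\|$, inequality (\ref{eq:lip}) gives $\|d\p/d\tau-F(s)\|=O(\|\p\|)$. Lemma \ref{lem:transfer} with $\delta=\theta^*$ now yields (\ref{eq:norm}), a statement that does not depend on the parametrization of time.

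If the one-dimensional marginals have densities bounded by $C_0$, then
\[ \tfrac d{dt}\|\w\|^{2/N}=2\,\E\big[y\w^\top\x\,g(y\w^\top\x)\big]\le2\,\E\big[|\w^\top\x|\,g(|\w^\top\x|)\big]\le\frac{4C_0I_1}{\|\w\|}. \]
So $\|\w(t)\|^{1+2/N}=O(t)$, and the second claim follows from the first. \qed

\section{Missing Proofs in Section \ref{sec:relu}}\label{app:relu}
\paragraph{Proof of Theorem \ref{thm:relu}.}
The characteristic function $\Psi(\xi)=\E e^{i\xi^\top\x}$ is not radial. So the set $U$ of targets with $\Pi\nabla\Psi(r\vv)\ne\mathbf 0$ for some $r>0$ is open and non-empty. For $c=\pm1$, define $\nu^c(B)=\E[Z\,\mathbf 1\{S\in B,\ y=c\}]$. Then
\[ \Pi\nabla\Psi(r\vv)=i\int e^{ira}\,\nu^{+1}(da)-i\int e^{-ira}\,\nu^{-1}(da). \]
For $\vv\in U$ we can therefore fix a sign $c$ with $\nu^c\ne0$. The quantity $\kappa(\vv)=\E[\|\x\|^{3/2}S^{-1/2}]$ is finite for almost every $\vv$, because its average over the sphere is a finite multiple of $\E\|\x\|$. Fix $\vv\in U$ with $\kappa(\vv)<\infty$.

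As before, we may assume that $\theta(t)\to0$. For large $t$ all nodes are then non-zero. Since $\D$ has a density, $L$ is $C^1$ near such points, and
\[ \dot\w_j=c_j\,\E\big[y\x\,\mathbf 1\{\w_j^\top\x>0\}\,g(y\phi)\big]. \]
Let $J=\{j:c_j=c\}$, and write $\uu=c\sum_{j\in J}\w_j=s\vv+\p$. For large $t$ each summand $c\w_j$ lies in the convex cone of half-angle $\theta(t)$ around $\vv$, so $\|\p\|\le s\tan\theta$.

Consider an input with $S>\theta\|\x\|$. Since $\|c_j\overline\w_j-\vv\|\le\theta$, every $c_j\w_j^\top\x$ has the sign of $y$. So node $j$ is active exactly when $c_j=y$, and $\phi=\uu^\top\x$ when $y=c$. The remaining inputs satisfy $\E[\|\x\|\mathbf 1\{S\le\theta\|\x\|\}]\le\kappa(\vv)\sqrt\theta$. Therefore
\begin{equation}\label{eq:relu}
\dot\uu=|J|\;\E\big[y\x\,g(sS+\p^\top Z)\,\mathbf 1\{y=c\}\big]+O(\sqrt\theta).
\end{equation}

The formula for $\dot\w_j$ shows that $\uu$ has bounded speed and that $s$ is non-decreasing. If $s$ were bounded, then $\uu$ would be bounded. Since $\mathbb P(S>0,\ y=c)>0$, equation (\ref{eq:relu}) would then keep $\dot s$ above a positive constant for large $t$, a contradiction. So $s\to\infty$.

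Projecting (\ref{eq:relu}) and using $|g'|\le1/4$, we get $\|\dot\p-F_{|J|\nu^c}(s)\|=O(\|\p\|+\sqrt\theta)$. Lemma \ref{lem:transfer} with $\delta=\sqrt{\theta^*}$ gives $|\ln\theta^*(t)|=O(s(t))$. Finally, for a large time $t_0$,
\[ \int_{t_0}^\infty\dot s^2\,dt\le|J|\int_{t_0}^\infty\sum_j\|\dot\w_j\|^2\,dt\le|J|\,L(\w(t_0))<\infty . \]
So (\ref{eq:energy}) holds, and Hardy's inequality gives (\ref{eq:test}) as in the proof of Theorem \ref{thm:main}. \qed

\end{document}
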